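\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Norm-Equivalent Preconditioners for Convex Fractional Differential Equation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we construct a preconditioner for the linear systems that arise when the Alternating Direction Method of Multipliers (ADMM) is applied to box-constrained optimization of Fractional Differential Equations (FDEs). Pougkakiotis, Pearson, Leveque, and Gondzio bounded the preconditioned spectrum of these systems assuming a uniformly bounded constraint matrix, which forces a mesh-dependent scaling of the FDE. We remove this assumption. For constant diffusion coefficients, all preconditioned eigenvalues lie in $[1/7,7]$, whatever the grid, space dimension, fractional orders, scaling, regularization, and penalty. On $N$ grid points, the preconditioner is applied in $O(N\log N)$ operations with $O(N)$ storage. With $m$ applications, every eigenvalue comes within $2(3/4)^m$ of $1$. Variable coefficients are also covered. The main tool is a matrix inequality showing that one QR step turns spectral equivalence of two matrices into spectral equivalence of their squares. We prove that, without the scaling, every circulant or sine transform preconditioner gives a polynomially growing condition number. Finally, we show that the scaling makes the number of ADMM iterations grow with the grid, whereas the unscaled method, using our preconditioner once per iteration, obeys a mesh-independent bound.
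\end{abstract}

\section{Introduction}

Fractional Differential Equations (FDEs) describe processes with memory or long-range interactions, and controlling such a process leads to an optimization problem with an FDE as a constraint. The discretized operators are dense, so fine space-time grids are only accessible to solvers that exploit their structure. Tensor product methods do this well for equality constraints \cite{DPSS}. Bounds on the state and the control are harder, as active-set and interior point methods destroy the structure.

Pougkakiotis, Pearson, Leveque, and Gondzio \cite{PPLG} addressed this difficulty with the Alternating Direction Method of Multipliers (ADMM), each iteration of which solves a system with a fixed Schur complement $S$. Their main preconditioning result \cite[Theorem 3.3]{PPLG} assumes that the problem matrices form Generalized Locally Toeplitz (GLT) sequences, that these matrices and their approximations have norms at most $C_\dagger$, and that the penalty parameter $\delta$ is of order one. It gives a weak cluster of the preconditioned eigenvalues at $1$, and the inclusion interval
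\begin{equation}\label{eq:old}
[1/C_s,\,C_s],\qquad C_s=C_\dagger^2+\delta C_\dagger+1 .
\end{equation}
A discretized differential operator is not uniformly bounded. To apply the theorem, these authors multiply the FDE by a factor $\psi$ that tends to zero with the mesh size, couple the time and space steps, and use circulant approximations for constant coefficients. Even then, $C_\dagger$ blows up as a spatial order tends to $1$. Moreover, as we show below, the scaling moves the ill-conditioning into the outer ADMM iteration.

Considerable progress has since been made on preconditioning the state equation. Huang, Lin, Ng, and Sun \cite{HLNS} proved that the discrete Riesz derivative is spectrally equivalent to a matrix diagonalized by the sine transform. Lin, Ng, and Zhi \cite{LNZ} obtained uniformly bounded condition numbers for time-fractional all-at-once systems; see \cite{HQHL,LDH,ZGL} for related developments. For variable-coefficient space-time problems, recent works use the GLT theory to obtain clustering results \cite{IS,KS}. However, $S$ contains the \emph{square} of the operator, and spectral equivalence does not survive squaring \cite{BP,FMP}. The usual remedy, when the preconditioner is applied by inner iterations, is to solve to an accuracy that is a power of the mesh size, at a cost of $O(N\log^2N)$ on $N$ grid points. Rank-structured solvers for symmetric Kronecker sums \cite{MR} are another possibility, but their cost depends on the accuracy and on off-diagonal ranks, the known bounds for which grow with the grid \cite{MMR}. We are not aware of an earlier $O(N\log N)$ preconditioner that is uniformly equivalent to the unscaled $S$.

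In this paper, we provide one. We first prove a general Schur complement theorem that needs no bound on the constraint matrix (Theorem \ref{thm:general}), and then realize it for the FDE problem using only Fast Fourier Transforms (FFTs) and vector operations. Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by $[1/7,7]$ for the problem of \cite{PPLG}, with no restriction on its parameters, and provides arbitrarily tight clusters without outliers. It also covers the variable-coefficient case that \cite{PPLG} left for future work. Circulant and sine transform preconditioners cannot achieve such bounds (Theorem \ref{thm:negative}). As a consequence, ADMM can be run without scaling and without inner iterations, with a mesh-independent convergence bound (Theorem \ref{thm:admm}).

Section \ref{sec:background} collects notation and standard facts. The general theory is developed in Section \ref{sec:method}, and its assumption is verified for the FDE model in Section \ref{sec:model}. Section \ref{sec:toeplitz} contains the fast algorithm, the main result, and the lower bounds. The outer iteration is studied in Section \ref{sec:admm}, and Section \ref{sec:conclusions} concludes.

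\section{Notation and Theoretical Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_X^2=v^TXv$, $\lambda(X)$ for the spectrum, $[X,Y]=XY-YX$, and $\one$ for a vector of ones. The relation $X\preceq Y$ means that $Y-X$ is positive semi-definite. If $0\prec X\preceq Y$, then $Y^{-1}\preceq X^{-1}$ and $X^{1/2}\preceq Y^{1/2}$ \cite[Chapter V]{Bhatia}. Kronecker products of positive semi-definite matrices are monotone in each factor. The letter $K$ denotes a positive constant that may change between occurrences, and $\asymp$ denotes equality up to such constants.

The grid has $n_0$ points in time and $n_1,\dots,n_d$ points in the $d$ space directions, with $n_i\ge2$ and $N=n_0n_1\cdots n_d$. If a matrix acts in one direction, the same letter in boldface denotes its Kronecker product with identities in the other directions. For instance, $\bC=C\otimes I\otimes\cdots\otimes I$.

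Operation counts refer to exact arithmetic, with unit cost for elementary functions. A Toeplitz or Hankel matrix of order $n$ is applied to a vector in $O(n\log n)$ operations. A nonsingular triangular Toeplitz system is solved at the same cost \cite{CM}. The same also holds for applying the sine transform
\[
F=\sqrt{\tfrac{2}{n+1}}\,\big[\sin(p\theta_k)\big]_{p,k=1}^n=F^T=F^{-1},\qquad \theta_k=\frac{k\pi}{n+1}.
\]
All these operations use $O(n)$ storage.

\begin{definition}
Let $X_n$ have order $N_n\to\infty$. The sequence $\{X_n\}_n$ is weakly (strongly) clustered at $1$ if, for each $\epsilon>0$, only $o(N_n)$ (respectively $O(1)$) eigenvalues of $X_n$ are farther than $\epsilon$ from $1$. The sequences $\{Y_{n,m}\}_n$ form an approximating class of sequences (a.c.s.) for $\{X_n\}_n$ if, for each $m$ and all large $n$, $X_n-Y_{n,m}$ is a matrix of rank at most $c_mN_n$ plus a matrix of norm at most $c_m$, where $c_m\to0$.
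\end{definition}

\noindent From the GLT theory \cite{GS}, we only need that a perturbation whose norm tends to zero preserves the GLT property and the symbol.

\section{A Norm Preserving Method}\label{sec:method}

In this section, we study the generic discretized problem
\begin{equation}\label{eq:problem}
\min_{x=(y,u)\in\mathcal K}\ \cJ(x)=\tfrac12\|y-y_{\rm d}\|_{J_1}^2+\tfrac12\|u\|_{J_2}^2
\qquad\text{s.t.}\qquad Dy+u=g,
\end{equation}
where $y,u\in\mathbb R^N$ are the state and the control, $y_{\rm d}$ is the desired state, $J_1,J_2\succeq0$, and $\mathcal K$ is a closed, possibly unbounded, box.

\subsection{Alternating Direction Method of Multipliers}

Following \cite{PPLG}, we introduce a copy $z=(z_y,z_u)\in\mathcal K$ of $x$, a penalty parameter $\delta>0$, and a scaling $\psi\in(0,1]$. The residual and the augmented Lagrangian are
\begin{gather*}
r(x,z)=\big(\psi(Dy+u-g),\ y-z_y,\ \psi(u-z_u)\big),\\
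\mathcal L(x,z,p)=\cJ(x)+\langle p,r(x,z)\rangle+\tfrac1{2\delta}\|r(x,z)\|^2 .
\end{gather*}
Given a step-length $\rho>0$ and a proximal matrix $Q\succeq0$, the iteration is
\begin{equation}\label{eq:admm}
\begin{aligned}
x^{j+1}&=\arg\min_x\ \mathcal L(x,z^j,p^j)+\tfrac12\|y-y^j\|_Q^2,\\
z^{j+1}&=\arg\min_{z\in\mathcal K}\ \mathcal L(x^{j+1},z,p^j),\\
p^{j+1}&=p^j+\tfrac\rho\delta\, r(x^{j+1},z^{j+1}).
\end{aligned}
\end{equation}
Standard ADMM has $Q=0$. The second step is a projection onto the box. Eliminating $u$ from the first step leaves a system for $y$ with matrix $S/\rho+Q$, where
\begin{equation}\label{eq:S}
S=\frac\rho\delta\big(I+\delta J_1+\psi^2D^TWD\big),\qquad W=I-\psi^2(\delta J_2+2\psi^2I)^{-1}.
\end{equation}
Notice that $\frac12I\preceq W\preceq I$. For $\psi=1$, this is the normal equations matrix of \cite[Section 3]{PPLG}, and the factor $\psi$ is placed as in \cite[Section 6]{PPLG}.

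\begin{assumption}\label{ass}
There are a matrix $C$ with $C+C^T\succeq0$, symmetric matrices $A_1,\dots,A_d\succ0$ (we allow $d=0$), and scalars $c,\sigma>0$, $\chi\ge1$, such that $R=\bC+\sum_i\bA_i$ satisfies
\[
c\,(R^TR+\sigma^2I)\preceq S\preceq\chi c\,(R^TR+\sigma^2I).
\]
\end{assumption}

\noindent The matrix $D$ itself need not be a Kronecker sum, and no norm is required to be bounded. The hypotheses of \cite[Theorem 3.3]{PPLG} imply Assumption \ref{ass} with $R=0$, $\sigma=1$, $c=\rho/\delta$, and $\chi=C_s$, as one reads off from \eqref{eq:S}. In that case $S$ is already well conditioned; our interest is in unbounded $R$. We will repeatedly use the expansion
\begin{equation}\label{eq:expand}
R^TR=\bC^T\bC+\sum_i\bA_i^2+\sum_{i\ne j}\bA_i\bA_j+\sum_i(\bC+\bC^T)\bA_i ,
\end{equation}
in which each term is a Kronecker product of positive semi-definite matrices.

\subsection{Schur complement approximations}

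Suppose that $B$ is spectrally equivalent to $A$. The matrix $B^2$ may still be a very poor approximation of $A^2$. We repair this by keeping the eigenvalues of $B$ and rotating its eigenvectors.

\begin{definition}\label{def:align}
Let $A,B\succ0$. For $\mu>0$, let $\mathcal H_\mu$ be the span of the eigenvectors of $B$ with eigenvalue greater than $\mu$, and let $\Pi_\mu$ be the orthogonal projector onto $A\mathcal H_\mu$. The alignment of $B$ with $A$ is $\hat A=\int_0^\infty\Pi_\mu\,{\rm d}\mu$.
\end{definition}

\noindent The spaces $A\mathcal H_\mu$ are nested. Hence $\hat A$ has the eigenvalues of $B$, and $\Pi_\mu$ is its spectral projector for $(\mu,\infty)$. If $B$ is diagonal with decreasing entries, and $O$ is the orthogonal factor in the QR factorization of $A$, then $\hat A=OBO^T$. It is a familiar idea that one QR step reveals much about a graded matrix (see e.g.\ \cite{Stewart}), but we have not found the following inequality in the literature.

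\begin{lemma}\label{lem:square}
Let $\eta=\frac89\ln4<1.233$. If $c_1B\preceq A\preceq c_2B$ with $c_1,c_2>0$, then
\[
\eta^{-1}c_1^2\,\hat A^2\preceq A^2\preceq\eta\, c_2^2\,\hat A^2 .
\]
\end{lemma}

\begin{proof}
Fix $\mu>0$ with $\mathcal H_\mu\ne\{0\}$. From $(A-\frac32c_1\mu I)^2\succeq0$ and $A\succeq c_1B$ we get
\[
A^2\succeq3c_1^2\mu\,\big(B-\tfrac34\mu I\big).
\]
Let the columns of $E$ be orthonormal eigenvectors of $B$ spanning $\mathcal H_\mu$, so that $\Pi_\mu=AE(E^TA^2E)^{-1}E^TA$. The right-hand side above is positive definite on $\mathcal H_\mu$. Compressing to this space and inverting gives
\[
A^{-1}\Pi_\mu A^{-1}=E(E^TA^2E)^{-1}E^T\preceq\varphi_\mu(B),
\]
where $\varphi_\mu(\lambda)=1/\big(3c_1^2\mu(\lambda-\frac34\mu)\big)$ for $\lambda>\mu$, and $\varphi_\mu(\lambda)=0$ otherwise. For every $\lambda>0$,
\[
\int_0^\infty2\mu\,\varphi_\mu(\lambda)\,{\rm d}\mu=\frac{2}{3c_1^2}\int_0^\lambda\frac{{\rm d}\mu}{\lambda-\frac34\mu}=\frac{\eta}{c_1^2}.
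\]
Since $\hat A^2=\int_0^\infty2\mu\,\Pi_\mu\,{\rm d}\mu$, we obtain $A^{-1}\hat A^2A^{-1}\preceq\eta c_1^{-2}I$, which is the first inequality.

If $\mu\notin\lambda(B)$, the eigenvectors of $B^{-1}$ with eigenvalue greater than $1/\mu$ span $\mathcal H_\mu^\perp$, and $A^{-1}\mathcal H_\mu^\perp=(A\mathcal H_\mu)^\perp$. Thus the alignment of $B^{-1}$ with $A^{-1}$ is $\hat A^{-1}$. As $c_2^{-1}B^{-1}\preceq A^{-1}$, the first inequality gives $\eta^{-1}c_2^{-2}\hat A^{-2}\preceq A^{-2}$. Inverting this proves the second.
\end{proof}

Now let Assumption \ref{ass} hold, and suppose that $\nu B_i\preceq A_i\preceq B_i$ for all $i$ and some $\nu\in(0,1]$. With $\hat A_i$ the alignment of $B_i$ with $A_i$, and $\hat R=\bC+\sum_i\hat{\bA}_i$, we set
\begin{equation}\label{eq:P}
P=c\,\nu\sqrt{\chi/2}\ (\hat R+\sigma I)^T(\hat R+\sigma I),\qquad \Theta=\frac{\eta\sqrt{2\chi}}{\nu}.
\end{equation}
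The factored form is the matching strategy of Pearson and Wathen \cite{PW}, also used in \cite{PPLG}. The scalar in front only centers the spectrum. For $m\ge1$, let $P_m^{-1}$ represent $m$ steps of the classical Chebyshev iteration, started from zero:
\[
P_m^{-1}=\big(I-q_m(P^{-1}S)\big)S^{-1},\qquad
q_m(\lambda)=\epsilon_m\,\mathcal T_m\Big(\frac{\Theta+\Theta^{-1}-2\lambda}{\Theta-\Theta^{-1}}\Big).
\]
Here $\mathcal T_m$ is the Chebyshev polynomial of degree $m$, and $\epsilon_m$ is fixed by $q_m(0)=1$. Applying $P_m^{-1}$ takes $m$ products with $P^{-1}$ and $m-1$ products with $S$.

\begin{theorem}\label{thm:general}
Under the above assumptions, $P$ and $P_m$ are symmetric positive definite, and:
\begin{itemize}
\item $\lambda(P^{-1}S)\subset[1/\Theta,\Theta]$.
\item $\lambda(P_m^{-1}S)\subset[1-\epsilon_m,1+\epsilon_m]$, where $\epsilon_m<1$ and $\epsilon_m\le2\big(\frac{\Theta-1}{\Theta+1}\big)^m$.
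\item Consider a sequence of problems with a common $\Theta$, and let $m(n)\to\infty$ arbitrarily slowly. Then $\{P_{n,m(n)}^{-1}S_n\}_n$ is strongly clustered at $1$. If moreover $\{S_n\}_n$ is a GLT sequence of bounded norm, then the sequences $\{P_{n,m}\}_n$ form an a.c.s.\ for it with no low-rank terms, and $\{P_{n,m(n)}\}_n$ is a GLT sequence with the same symbol.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:square} and monotonicity of the square root,
\[
\frac{\nu^2}{\eta}\hat A_i^2\preceq A_i^2\preceq\eta\hat A_i^2,\qquad
\frac{\nu}{\sqrt\eta}\hat A_i\preceq A_i\preceq\sqrt\eta\,\hat A_i .
\]
We compare the expansions \eqref{eq:expand} of $R^TR$ and $\hat R^T\hat R$ term by term (a device also used in \cite{LNZ}). As $\nu/\sqrt\eta\le1\le\sqrt\eta$, this gives $\frac{\nu^2}{\eta}\hat R^T\hat R\preceq R^TR\preceq\eta\hat R^T\hat R$. Next, $\hat R+\hat R^T\succeq0$ implies, for every $v$,
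\[
\|\hat Rv\|^2+\sigma^2\|v\|^2\le\|(\hat R+\sigma I)v\|^2\le2\big(\|\hat Rv\|^2+\sigma^2\|v\|^2\big).
\]
Combining these with Assumption \ref{ass}, we obtain
\[
\frac{c\nu^2}{2\eta}\,\|(\hat R+\sigma I)v\|^2\le v^TSv\le c\chi\eta\,\|(\hat R+\sigma I)v\|^2,
\]
which is the first claim.

For the second claim, $P_m^{-1}S=I-q_m(P^{-1}S)$ and $|q_m|\le\epsilon_m$ on $[1/\Theta,\Theta]$. Furthermore, $1/\epsilon_m=\frac12(t^m+t^{-m})$ with $t=\frac{\Theta+1}{\Theta-1}$. The matrix $P_m^{-1}$ is a polynomial in $P^{-1}S$ times $P^{-1}$, so it is symmetric, and it is positive definite because $\epsilon_m<1$.

The strong cluster follows at once. Finally, $-\epsilon_mP_m\preceq S-P_m\preceq\epsilon_mP_m$ and $P_m\preceq S/(1-\epsilon_m)$. Hence $\|S-P_m\|\le\epsilon_m\|S\|/(1-\epsilon_m)$, which gives the remaining statements.
\end{proof}

\section{The FDE-Constrained Optimization Model}\label{sec:model}

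We now turn to the state equation
\[
\Big({}^{\rm C}D_t^\alpha-\sum_{i=1}^da_i(\bm x,t)\,{}^{\rm R}D_{x_i}^{\beta_i}\Big){\rm y}+{\rm u}={\rm g}
\qquad\text{on }(0,1)^d\times(0,1),
\]
with zero initial and Dirichlet conditions. It involves a Caputo derivative of order $\alpha\in(0,1)$ and Riesz derivatives of orders $\beta_i\in(1,2)$. We consider two classes of coefficients:
\begin{itemize}
\item[(A)] $a_i=b_i\,a(\bm x,t)$, where the $b_i>0$ are constants and $a$ is any function with $0<\underline a\le a\le\overline a$. No continuity is required.
\item[(B)] The $a_i$ are arbitrary positive continuous functions on $[0,1]^{d+1}$.
\end{itemize}
The problem of \cite{PPLG} is the case $d=2$, $a_1=a_2=1$, and we use the same Gr\"unwald--Letnikov discretization. Let $h_i=1/(n_i+1)$, and define $g_l^s=\frac{\Gamma(l-s)}{\Gamma(-s)\Gamma(l+1)}$, so that $(1-z)^s=\sum_{l\ge0}g_l^sz^l$. The Caputo matrix $C$ is lower triangular Toeplitz, with first column $h_0^{-\alpha}(g_0^\alpha,\dots,g_{n_0-1}^\alpha)^T$. For an order $\beta\in(1,2)$, put
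\[
\omega=\frac1{2|\cos(\beta\pi/2)|},\qquad w_1=\omega(1+g_2^\beta),\qquad w_l=\omega g_{l+1}^\beta\quad(l\ge2),
\]
and let $T=[t_{p-q}]_{p,q=1}^n$, where $t_{\pm l}=-w_l$ for $l\ge1$ and $t_0=2\omega\beta=2\sum_{l\ge1}w_l$. Its generating function is
\[
f(\theta)=2\sum_{l\ge1}w_l(1-\cos l\theta)=-2\omega\,{\rm Re}\big(e^{-{\rm i}\theta}(1-e^{{\rm i}\theta})^\beta\big).
\]
Let $T_i$ be this matrix for $n=n_i$, $\beta=\beta_i$. Identifying a function with the diagonal matrix of its grid values, we have
\[
D=\bC+\sum_{i=1}^da_i\,h_i^{-\beta_i}\mathbf T_i .
\]
The $L^2$ tracking functional, discretized by the trapezoidal rule, gives a diagonal $J_1$ with $\frac12I\preceq J_1\preceq I$, and $J_2=\gamma J_1$, where $\gamma>0$ is the regularization parameter. Therefore, by \eqref{eq:S},
\begin{equation}\label{eq:SD}
\frac{\rho\psi^2}{2\delta}(D^TD+\sigma^2I)\preceq S\preceq\frac{\rho\psi^2}{\delta}(D^TD+\sigma^2I),\qquad\sigma=\frac{\sqrt{1+\delta}}{\psi}\ge1 .
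\end{equation}
We record some standard properties of the weights.

\begin{proposition}\label{prop:weights}
We have $C+C^T\succeq0$, and
\begin{equation}\label{eq:moment}
\omega g_{l+1}^\beta=\int_0^1r^l\zeta(r)\,{\rm d}r\quad(l\ge1),\qquad
\zeta(r)=\frac{\omega|\sin\pi\beta|}{\pi}\Big(\frac{1-r}{r}\Big)^\beta .
\end{equation}
On $(0,\pi]$, $f$ is strictly increasing and $f(\theta)/\theta^2$ is non-increasing. With constants depending on the orders, $|g_l^\alpha|\asymp l^{-1-\alpha}$, $w_l\asymp l^{-1-\beta}$, and $f(\theta)\asymp\theta^\beta$.
\end{proposition}

\begin{proof}
We have $g_0^\alpha=1$, $g_l^\alpha<0$ for $l\ge1$, and $\sum_lg_l^\alpha=0$, so $C+C^T$ is diagonally dominant. Formula \eqref{eq:moment} is Euler's beta integral, combined with $\Gamma(-\beta)\Gamma(1+\beta)=\pi/|\sin\pi\beta|$. With $s=2-2\cos\theta$, summing the geometric series gives
\[
f(\theta)=\omega s+\int_0^1\frac{1+r}{1-r}\cdot\frac{rs}{(1-r)^2+rs}\,\zeta(r)\,{\rm d}r .
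\]
Thus $f$ increases with $s$ and $f/s$ decreases with $s$, while $s/\theta^2$ decreases with $\theta$. The estimates for the weights follow from Stirling's formula. The estimate for $f$ follows by splitting its series at $l\approx1/\theta$.
\end{proof}

\begin{proposition}\label{prop:ass}
Assumption \ref{ass} holds with $\sigma$ as in \eqref{eq:SD}, and:
\begin{itemize}
\item in case (A), with $A_i=b_i(\underline a\,\overline a)^{1/2}h_i^{-\beta_i}T_i$ and $\chi=2(\overline a/\underline a)^2$;
\item in case (B), with $A_i=h_i^{-\beta_i}T_i$ and $\chi$ depending only on $d$, the orders, and the functions $a_i$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (A), put $\varrho=\overline a/\underline a$, $\tilde a=a/(\underline a\,\overline a)^{1/2}$, and $\bA=\sum_i\bA_i$. Then $D=\bC+\tilde a\bA$, and
\[
\|\tilde a^{-1/2}Dy\|^2=\|\tilde a^{-1/2}\bC y\|^2+2\langle\bC y,\bA y\rangle+\|\tilde a^{1/2}\bA y\|^2 .
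\]
The middle term is non-negative, and $\varrho^{-1/2}\le\tilde a\le\varrho^{1/2}$. So this quantity is within a factor $\varrho^{1/2}$ of both $\|Ry\|^2$ and $\|Dy\|^2$. Hence $\varrho^{-1}R^TR\preceq D^TD\preceq\varrho R^TR$, and \eqref{eq:SD} gives the claim with $c=\rho\psi^2/(2\delta\varrho)$.

In case (B), we use the classical method of freezing the coefficients. Put $\|y\|_*^2=\|\bC y\|^2+\sum_i\|\bA_iy\|^2$. By \eqref{eq:expand}, $\|y\|_*\asymp\|Ry\|$, and clearly $\|Dy\|\le K\|y\|_*$. In view of \eqref{eq:SD} and $\sigma\ge1$, it suffices to prove
\begin{equation}\label{eq:apriori}
\|y\|_*^2\le K(\|Dy\|^2+\|y\|^2).
\end{equation}
We first show that, for a fixed $\phi\in C_c^\infty(\mathbb R^{d+1})$,
\begin{equation}\label{eq:comm}
\|[\bC,\phi]y\|+\sum_i\|[\bA_i,\phi]y\|\le K\mathcal E,\qquad\mathcal E^2=\|y\|^2+\|y\|\,\|y\|_* .
\end{equation}
On a grid line in time, the $(p,q)$ entry of $[C,\phi]$ vanishes for $p\le q$, and has modulus at most $Kh_0^{1-\alpha}(p-q)^{-\alpha}$ otherwise. The absolute row and column sums are bounded, so $\|[\bC,\phi]\|\le K$. On a grid line in space, with step $h$ and with $y$ extended by zero,
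\[
([T,\phi]y)_p=\sum_{l\ne0}w_{|l|}(\phi_p-\phi_{p+l})(y_{p+l}-y_p)+y_p\sum_{l\ge1}w_l(2\phi_p-\phi_{p+l}-\phi_{p-l}).
\]
Both $|\phi_p-\phi_{p+l}|^2$ and $|2\phi_p-\phi_{p+l}-\phi_{p-l}|$ are at most $K\min\{1,l^2h^2\}$. Moreover,
\[
\sum_{l\ge1}w_l\min\{1,l^2h^2\}\le Kh^\beta,\qquad
\sum_{p\in\mathbb Z}\sum_{l\ne0}w_{|l|}(y_{p+l}-y_p)^2=2y^TTy .
\]
The Cauchy--Schwarz inequality now gives $\|[T,\phi]y\|^2\le K(h^\beta y^TTy+h^{2\beta}\|y\|^2)$. Multiplying by $h^{-2\beta}$ and summing over the grid lines proves \eqref{eq:comm}.

Let $a_0\in(0,1]$ be a lower bound for all the $a_i$. Choose finitely many $\phi\in C_c^\infty(\mathbb R^{d+1})$, independently of the grid, such that $\sum\phi^2=1$ on the cube and each $a_i$ differs from a constant $a_i^\phi\ge a_0$ by at most $a_0/(2\sqrt d)$ on the part of the cube where $\phi\ne0$. With $D_\phi=\bC+\sum_ia_i^\phi\bA_i$,
\[
\phi Dy=D_\phi\phi y+\sum_i(a_i-a_i^\phi)\phi\bA_iy-[\bC,\phi]y-\sum_ia_i^\phi[\bA_i,\phi]y .
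\]
Put $Y_\phi^2=\|\phi\bC y\|^2+\sum_i\|\phi\bA_iy\|^2$. By \eqref{eq:expand} and \eqref{eq:comm}, $\|D_\phi\phi y\|\ge a_0\|\phi y\|_*\ge a_0Y_\phi-K\mathcal E$. The first sum has norm at most $a_0Y_\phi/2$. Therefore $Y_\phi\le K(\|\phi Dy\|+\mathcal E)$. Squaring and summing over $\phi$ gives $\|y\|_*^2\le K(\|Dy\|^2+\mathcal E^2)$, and Young's inequality yields \eqref{eq:apriori}.
\end{proof}

\section{Toeplitz Matrices and Aligned Preconditioners}\label{sec:toeplitz}

In this section, we show that a suitable alignment of a sine transform approximation with $T$ can be diagonalized at the cost of an FFT, up to a constant factor. We then show that the alignment cannot be omitted.

\subsection{A fast alignment}

The starting point is a variant of the estimate in \cite[Theorem 4.4]{HLNS}, for eigenvalues sampled from the generating function. Its upper bound is a discrete analogue of an inequality of Musina and Nazarov \cite{MN}.

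\begin{lemma}\label{lem:tau}
The matrix $\tau=F\diag(f(\theta_k))F$ satisfies $\frac12\tau\preceq T\preceq\tau$.
\end{lemma}

\begin{proof}
Let $n'=n+1$. Convolution with $(t_l)$ multiplies the sequence $(\sin p\theta_k)_{p\in\mathbb Z}$ by $f(\theta_k)$. So $\tau$ represents this convolution on odd $2n'$-periodic sequences, that is, $\tau_{pq}=\sum_{j\in\mathbb Z}(t_{p-q+2jn'}-t_{p+q+2jn'})$. The difference $H=\tau-T$ only involves $t_l$ with $|l|\ge2$. By \eqref{eq:moment}, $H=\int_0^1H(r)\zeta(r)\,{\rm d}r$, where
\[
H(r)_{pq}=\frac{r^{p+q}(1-r^{2(n'-q)})+r^{2n'-p-q}(1-r^{2q})}{1-r^{2n'}} .
\]
With $v_p=r^p$ and $\tilde v_p=r^{n'-p}$, we have
\[
(1-r^{2n'})H(r)=vv^T+\tilde v\tilde v^T-r^{n'}(v\tilde v^T+\tilde vv^T)\succeq0,
\]
so $T\preceq\tau$. The formula for $H(r)$ also gives $0\le H_{pq}\le w_{p+q}+w_{2n'-p-q}$, whence
\[
(H\one)_p\le\sum_{l\ge p}w_l+\sum_{l\ge n'-p}w_l=(T\one)_p .
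\]
The off-diagonal entries of $H$ are non-negative, and those of $T$ are non-positive. By diagonal dominance, $H\preceq\diag(H\one)\preceq\diag(T\one)\preceq T$, so $\tau\preceq2T$.
\end{proof}

Next, we group the frequencies into geometrically growing blocks. Define $0=m_0<m_1<\dots<m_s=n$ downwards from $n$ by $m_{j-1}=\lfloor2^{-1/4}m_j\rfloor$, and let $\mathcal I_j=\{m_{j-1}+1,\dots,m_j\}$. Then $\sum_jm_j<7n$. Let $\Lambda$ be diagonal, with $\Lambda_{kk}=f(\theta_{m_j})$ for $k\in\mathcal I_j$. Since $m_j/k<2^{1/4}$ on $\mathcal I_j$, Proposition \ref{prop:weights} gives $f(\theta_k)\le\Lambda_{kk}\le\sqrt2f(\theta_k)$. By Lemma \ref{lem:tau},
\begin{equation}\label{eq:B}
2^{-3/2}B\preceq T\preceq B,\qquad B=F\Lambda F .
\end{equation}

To align $B$ with $T$, we use displacement structure. Let $\xi_k=2\cos\theta_k$. For an interval $\mathcal I\subset\{1,\dots,n\}$ of length $m$, put $X=\diag(\xi_k)_{k\in\mathcal I}$. We call a matrix $M$ indexed by $\mathcal I$ \emph{Cauchy-like} if $[X,M]=U\tilde U^T$ with $U,\tilde U\in\mathbb R^{m\times8}$. Its \emph{generator} consists of $U$, $\tilde U$, and the diagonal of $M$. The next lemma adapts standard techniques (see \cite{BA,GKO,Pan}); we include the proof because the costs must depend on $m$ only.

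\begin{lemma}\label{lem:cauchy}
Let $M\succ0$ be Cauchy-like of order $m$, with a given generator. Then $M$, or any submatrix of it, can be applied in $O(m\log m)$ operations. The inverse of $M$ is Cauchy-like, and so is the Schur complement $M'=M_{11}-M_{12}M_{22}^{-1}M_{21}$ for any splitting of $\mathcal I$ into two intervals. Their generators can be computed in $O(m\log^2m)$ operations with $O(m)$ storage.
\end{lemma}

\begin{proof}
For $k\ne l$, we have $M_{kl}=(U\tilde U^T)_{kl}/(\xi_k-\xi_l)$ and
\[
\frac1{\xi_k-\xi_l}=-\frac1{4\sin\theta_k}\Big(\cot\frac{\theta_k+\theta_l}2+\cot\frac{\theta_k-\theta_l}2\Big).
\]
So the off-diagonal part of $M$ is applied by a fixed number of diagonal, Toeplitz, and Hankel products of order $m$. Submatrices are handled by padding with zeros. In particular, once $U$ and $\tilde U$ are known, the diagonal of a Cauchy-like matrix can be recovered from its product with $\one$.

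Let $Z=\big[\begin{smallmatrix}I\\-M_{22}^{-1}M_{21}\end{smallmatrix}\big]$, so that $MZ=\big[\begin{smallmatrix}M'\\0\end{smallmatrix}\big]$. With $X_1$ the first diagonal block of $X$,
\[
[X_1,M']=(Z^TU)(Z^T\tilde U)^T,\qquad[X,M^{-1}]=-(M^{-1}U)(M^{-1}\tilde U)^T .
\]
Hence $M'$ and $M^{-1}$ are Cauchy-like. A generator of $M_{22}$ is obtained by restriction. Given a generator of $M_{22}^{-1}$, one of $M'$ takes a fixed number of fast products. Given also a generator of $(M')^{-1}$, block elimination applies $M^{-1}$ in $O(m\log m)$ operations, and applying it to $U$, $\tilde U$, and $\one$ yields its generator. Splitting $\mathcal I$ into halves thus reduces one inversion to two inversions of half the size and $O(m\log m)$ further work. This proves the bounds for the inverse, and hence for any Schur complement.
\end{proof}

\begin{proposition}\label{prop:fast}
The alignment of $B$ with $T$ has the form $\hat T=V\Lambda V^{-1}$. After $O(n\log^2n)$ operations of setup, $V$ and $V^{-1}$ can be applied in $O(n\log n)$ operations with $O(n)$ storage.
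\end{proposition}

\begin{proof}
Let $Y={\rm tridiag}(1,0,1)$, so that $FYF=\diag(\xi_k)$. With $v=(t_1,\dots,t_n)^T$ and $\tilde v=(t_n,\dots,t_1)^T$, comparison of entries gives
\[
[Y,T]=ve_1^T-e_1v^T+\tilde ve_n^T-e_n\tilde v^T .
\]
As $[Y,T^2]=[Y,T]T+T[Y,T]$, the matrix $M^{(s)}=FT^2F$ is Cauchy-like, and its generator costs $O(n\log n)$ operations.

For $j=s,\dots,2$, split the matrix $M^{(j)}$, of order $m_j$, so that its second block is indexed by $\mathcal I_j$. Put $G_j=M_{22}^{(j)}$, let $M^{(j-1)}$ be the Schur complement, and define
\[
L_j=\begin{bmatrix}I&0\\-G_j^{-1}M_{21}^{(j)}&I\end{bmatrix}\oplus I_{n-m_j}.
\]
Finally, put $G_1=M^{(1)}$, $L=L_sL_{s-1}\cdots L_2$, and $V=TFL$. This is block Gaussian elimination, so
\[
V^TV=L^TM^{(s)}L=G_1\oplus\dots\oplus G_s=:G .
\]
Thus the blocks of columns of $V$ are mutually orthogonal. Since $\Lambda$ is constant on each block, $V\Lambda V^{-1}$ is symmetric. Since $L$ is unit lower triangular, the columns of $V$ with index greater than $m_j$ span $TF\,{\rm span}\{e_k:k>m_j\}$. These are the spaces $T\mathcal H_\mu$ of Definition \ref{def:align}, so $V\Lambda V^{-1}=\hat T$.

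By Lemma \ref{lem:cauchy} and $\sum_jm_j<7n$, the generators of all $M^{(j)}$ and $G_j^{-1}$ take $O(n\log^2n)$ operations and $O(n)$ storage. Each of $L_j$, $L_j^T$, and $G_j^{-1}$ is then applied in $O(m_j\log m_j)$ operations. The claim follows from $V=TFL$ and $V^{-1}=G^{-1}L^TFT$.
\end{proof}

We can now state the main result. In \eqref{eq:P}, we take $A_i$ from Proposition \ref{prop:ass}, and $B_i$ equal to the corresponding multiple of the matrix $B$ in \eqref{eq:B}.

\begin{theorem}\label{thm:main}
Consider the problem of Section \ref{sec:model} for any $d\ge1$, any grid, any $\alpha\in(0,1)$ and $\beta_i\in(1,2)$, any $\gamma,\delta,\rho>0$, and any $\psi\in(0,1]$. Then
\[
\lambda(P^{-1}S)\subset[1/\Theta,\Theta],\qquad
|\lambda-1|\le2\Big(\frac{\Theta-1}{\Theta+1}\Big)^m\quad\text{for all }\lambda\in\lambda(P_m^{-1}S).
\]
\begin{itemize}
\item In case (A), $\Theta<7\,\overline a/\underline a$. In particular, $\Theta<7$ for constant coefficients.
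\item In case (B), $\Theta$ depends only on $d$, the orders, and the functions $a_i$.
\item After $O(\sum_{i=1}^dn_i\log^2n_i)$ operations of setup, $P^{-1}$ is applied in $O(N\log N)$ operations and $P_m^{-1}$ in $O(mN\log N)$ operations, with $O(N)$ storage besides the problem data. The implied constants are absolute.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:B}, Theorem \ref{thm:general} applies with $\nu=2^{-3/2}$, so $\Theta=4\eta\sqrt\chi$. Proposition \ref{prop:ass} and $4\sqrt2\,\eta<6.98$ give the bounds on $\Theta$.

Let $V_i$ be the matrix of Proposition \ref{prop:fast} for direction $i$, and $\mathcal V=I\otimes V_1\otimes\dots\otimes V_d$. Applying $\mathcal V$ or $\mathcal V^{-1}$ one direction at a time costs $O(\sum_iN\log n_i)=O(N\log N)$. Up to a permutation, $\mathcal V^{-1}(\hat R+\sigma I)\mathcal V$ is block diagonal, with $N/n_0$ blocks of the form $C+\mu I$, $\mu>0$. These are nonsingular triangular Toeplitz matrices, so all the block systems are solved in $O(N\log n_0)$ operations. As the $\hat A_i$ are symmetric, $(\hat R+\sigma I)^T$ is treated in the same way, with $C^T$ in place of $C$. Lastly, $S$ is applied by Toeplitz and diagonal products in $O(N\log N)$ operations, and the Chebyshev recurrence stores a fixed number of vectors.
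\end{proof}

\begin{remark}
The setup is one-dimensional and does not depend on $\gamma$, $\delta$, $\rho$, $\psi$, or the coefficients. On an $n\times n\times n$ grid it is cheaper than a single product with $S$, and it need not be repeated if the penalty is changed.
\end{remark}

\begin{remark}
Case (A) extends to other schemes. The proof only requires $C$ to be triangular Toeplitz with $C+C^T\succeq0$. The matrix $T$ may be replaced by any symmetric Toeplitz matrix whose generating function lies between $c_1f$ and $c_2f$, in which case $\Theta$ is multiplied by $c_2/c_1$.
\end{remark}

\subsection{Limitations of circulant and sine transform preconditioners}

Negative results for matrix algebra preconditioners of multilevel Toeplitz matrices go back to \cite{NSV,ST}. The obstruction below reflects the fact that solutions of the Riesz problem behave like the power $\beta/2$ of the distance to the boundary \cite{RS}. It applies even to preconditioners that treat time, and all space directions but one, exactly.

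\begin{theorem}\label{thm:negative}
Let $a_i\equiv1$ and $\psi=1$. Let $\tilde S$ be Hermitian positive definite, and let $\kappa$ be the ratio of the extreme eigenvalues of $\tilde S^{-1}S$. There is a constant $K$, depending only on $d$, $\delta$, and the orders, such that:
\begin{itemize}
\item If the Fourier transform in $x_1$ block diagonalizes $\tilde S$, then $\kappa\ge n_1^{2\beta_1-1}/K$.
\item If the sine transform in $x_1$ block diagonalizes $\tilde S$, then $\kappa\ge n_1^{\beta_1-1}/K$.
\end{itemize}
\end{theorem}

\begin{proof}
We first note that there are unit vectors $\varphi_0,\dots,\varphi_d$ with
\begin{equation}\label{eq:smooth}
\|C\varphi_0\|\le K,\qquad\|A_i\varphi_i\|\le K\quad(1\le i\le d),
\end{equation}
where $A_i=h_i^{-\beta_i}T_i$. For $i\ge1$, take the lowest eigenvector and use Lemma \ref{lem:tau}. For $i=0$, normalize $C^{-1}\one$, whose $k$-th entry is $h_0^\alpha\prod_{j=1}^{k-1}(1+\alpha/j)\ge(kh_0)^\alpha$.

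Write $n,\beta,T$ for $n_1,\beta_1,T_1$. As $\kappa\ge1$, we may assume that $n$ is large. Let $y=T^{-1}\one$. Lemma \ref{lem:tau} and $\one^TFe_1\asymp\sqrt n$ give
\begin{equation}\label{eq:y}
\|y\|\le\frac{2\sqrt n}{f(\theta_1)}\le Kn^{\beta+1/2},\qquad
\one^Ty\ge\frac{(\one^TFe_1)^2}{f(\theta_1)}\ge\frac{n^{1+\beta}}K .
\end{equation}
Let $v_1,\dots,v_n$ be the orthonormal Fourier or sine basis. By hypothesis, $\tilde S$ commutes with the projectors $\mathbf E_k$, where $E_k=v_kv_k^*$ acts in direction $x_1$. Scale $\tilde S$ so that $\tilde S\preceq S\preceq\kappa\tilde S$. Then $\sum_k\mathbf E_kS\mathbf E_k\preceq\kappa\tilde S\preceq\kappa S$. We test this with $\varphi_0\otimes y\otimes\varphi_2\otimes\dots\otimes\varphi_d$. Using \eqref{eq:SD} and $D^TD\succeq\bA_1^2$ on the left, and \eqref{eq:SD}, \eqref{eq:smooth}, \eqref{eq:y} on the right, we get
\begin{equation}\label{eq:test}
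\sum_k|v_k^*y|^2\,\|Tv_k\|^2\le K\kappa n .
\end{equation}
In the Fourier case, keep only the term $v_k=\one/\sqrt n$. By \eqref{eq:y} and $(T\one)_1\ge w_1$, it is at least $n^{2\beta}/K$, which proves the first claim.

In the sine case, $\|Tv_k\|\ge v_k^TTv_k\ge\frac12f(\theta_k)\ge\frac12w_1(2-2\cos\theta_k)$. So \eqref{eq:test} gives $\|\Delta y\|^2\le K\kappa n$, where $\Delta={\rm tridiag}(-1,2,-1)$. It remains to show that $y_1^2\ge n^\beta/K$ and $\|\Delta y\|\ge y_1/K$.

Let $T_{(k)}$ be the leading $k\times k$ block of $T$. The Neumann series $T_{(k)}^{-1}=\sum_{j\ge0}t_0^{-j-1}(t_0I-T_{(k)})^j$ shows that the entries of $T_{(k)}^{-1}$ are non-negative and non-decreasing in $k$, with $(T_{(k)}^{-1})_{11}\ge1/t_0$. In particular, $y>0$. The trailing block of $T_{(k)}$ is $T_{(k-1)}$, so the block inversion formula gives
\[
\one^TT_{(k)}^{-1}\one-\one^TT_{(k-1)}^{-1}\one=\frac{(e_1^TT_{(k)}^{-1}\one)^2}{(T_{(k)}^{-1})_{11}}\le t_0y_1^2,
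\]
where the subtracted term is zero for $k=1$. Summing over $k\le n$ and using \eqref{eq:y}, we find $y_1^2\ge n^\beta/K$.

Finally, fix $\ell\ge2$ with $2\sum_{l>\ell}w_l\le w_2/2$, and then $\epsilon>0$ with $\epsilon\sum_{l\le\ell}w_l\,l(l+1)\le w_2$. Suppose that $n>\ell$ and $\|\Delta y\|\le\epsilon y_1$. Extend $y$ by zero. Summing second differences twice gives $y_{l+1}\ge\big(l+1-\frac\epsilon2l(l+1)\big)y_1$ for $l\le\ell$. The first row of $Ty=\one$ then reads
\[
1=\sum_{l\ge1}w_l(2y_1-y_{l+1})\le y_1\Big(\sum_{l\le\ell}w_l\big(1-l+\tfrac\epsilon2l(l+1)\big)+2\sum_{l>\ell}w_l\Big)\le0,
\]
a contradiction. Hence $\|\Delta y\|>\epsilon y_1$, and the second claim follows.
\end{proof}

Table \ref{tab} summarizes the results of this section.

\begin{table}[!ht]
\centering
\caption{Preconditioners for $S$, with $a_i\equiv1$ and $\psi=1$.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Preconditioner}&\textbf{Computations}&\textbf{Condition number}\\
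\midrule
Any multilevel circulant&$O(N\log N)$&at least $n_1^{2\beta_1-1}/K$\\
Any multilevel sine transform&$O(N\log N)$&at least $n_1^{\beta_1-1}/K$\\
Aligned preconditioner $P$&$O(N\log N)$&less than $49$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implementation Details and Iteration Bounds}\label{sec:admm}

The matrix $P$ can be used within conjugate gradients, as in \cite{PPLG}. It also allows us to dispense with inner iterations, in the manner of preconditioned ADMM \cite{BS}. Take $\rho=1$ and $Q=\Theta P-S\succeq0$ in \eqref{eq:admm}. If $Sy=b^j$ is the system that standard ADMM would solve, the update becomes
\[
y^{j+1}=y^j+\Theta^{-1}P^{-1}(b^j-Sy^j),
\]
so a whole ADMM iteration costs $O(N\log N)$ operations. The next theorem shows why it matters that $\psi=1$ is allowed. Its proof uses the standard ergodic argument for ADMM (see \cite{HY}). The role of Theorem \ref{thm:main} is to bound the proximal term independently of the grid.

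\begin{theorem}\label{thm:admm}
Apply \eqref{eq:admm} to the problem of Section \ref{sec:model}, with $\rho=1$ and zero starting values. Let $\bar x^k=(\bar y^k,\bar u^k)$ and $\bar z^k$ be the averages of iterates $1,\dots,k$.
\begin{itemize}
\item Let $\psi=1$ and $Q=\Theta P-S$. If $x^*$ solves \eqref{eq:problem}, then
\begin{equation}\label{eq:rate}
\cJ(\bar x^k)-\cJ(x^*)+\frac k{2\delta}\|r(\bar x^k,\bar z^k)\|^2\le\frac{\Theta^2(2+\delta)}{2\delta k}\big(\|x^*\|^2+\|g\|^2\big).
\end{equation}
\item Let $\psi\in(0,1]$ and $Q\succeq0$ be arbitrary, with $a_i\equiv1$, $y_{\rm d}=0$, and $0\in\mathcal K$. Let $g$ be a unit left singular vector of $D$ for its smallest singular value $s_0$, which is bounded above independently of the grid. Then $\|D\bar y^k+\bar u^k-g\|\le\frac12$ requires
\[
k\ge\frac{\delta}{32\,(s_0^2+\gamma^{-1})\,\psi^2}.
\]
For $x^k$ in place of $\bar x^k$, the same holds with $k^2$ in place of $k$.
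\end{itemize}
\end{theorem}

\begin{proof}
Write $r(x,z)=\mathcal Ax-\mathcal Bz-(\psi g,0,0)$, with $\mathcal Bz=(0,z_y,\psi z_u)$. Fix $x=(y,u)\in\mathcal K$, mark iterate $j+1$ by a superscript $+$, and put
\[
r^+=r(x^+,z^+)=\delta(p^+-p^j),\qquad e=\mathcal B(z^+-z^j).
\]
Convexity and the optimality conditions of the two sub-problems give
\begin{gather*}
\cJ(x^+)-\cJ(x)\le-\langle p^++e/\delta,\ \mathcal A(x^+-x)\rangle-\langle Q(y^+-y^j),\ y^+-y\rangle,\\
\langle p^+,\mathcal B(z^+-x)\rangle\ge0 .
\end{gather*}
Substitute $\mathcal A(x^+-x)=r^+-r(x,x)+\mathcal B(z^+-x)$, and note that $\langle e,r(x,x)\rangle=0$. Then apply $2\langle v-v',v\rangle=\|v\|^2-\|v'\|^2+\|v-v'\|^2$ to $\langle p^+,r^+\rangle$, to $\langle e,\mathcal B(z^+-x)\rangle$, and to the term with $Q$. After dropping the non-positive remainder $-\frac1{2\delta}\|r^++e\|^2-\frac12\|y^+-y^j\|_Q^2$, we obtain
\begin{equation}\label{eq:master}
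\cJ(x^{j+1})-\cJ(x)\le\langle p^{j+1},r(x,x)\rangle+\Phi_j-\Phi_{j+1},
\end{equation}
where $\Phi_j=\frac\delta2\|p^j\|^2+\frac1{2\delta}\|\mathcal B(z^j-x)\|^2+\frac12\|y^j-y\|_Q^2$.

For the first claim, take $x=x^*$, so that $r(x,x)=0$. Sum \eqref{eq:master}, and use convexity and $p^k=\frac k\delta r(\bar x^k,\bar z^k)$. This bounds the left-hand side of \eqref{eq:rate} by $\Phi_0/k$, where $\Phi_0=\frac1{2\delta}\|x^*\|^2+\frac12\|y^*\|_Q^2$. Theorem \ref{thm:main} gives $Q\preceq(\Theta^2-1)S$, and by \eqref{eq:SD} and $Dy^*=g-u^*$,
\[
\delta\|y^*\|_S^2\le(1+\delta)\|y^*\|^2+\|g-u^*\|^2\le(2+\delta)\big(\|x^*\|^2+\|g\|^2\big).
\]
This proves \eqref{eq:rate}.

For the second claim, $s_0\le K$ follows from \eqref{eq:smooth}. Take $x=0$ in \eqref{eq:master}, so that $\cJ(x)=\Phi_0=0$ and $\|r(x,x)\|=\psi$. With $\pi_k=\max_{j\le k}\|p^j\|$, summation gives
\[
\sum_{j=1}^{l}\cJ(x^j)+\frac\delta2\|p^l\|^2\le k\psi\pi_k\qquad(l\le k).
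\]
Hence $\pi_k\le2k\psi/\delta$ and $\sum_{j=1}^k\cJ(x^j)\le2k^2\psi^2/\delta$. In particular, $\cJ(\bar x^k)\le2k\psi^2/\delta$ and $\cJ(x^k)\le2k^2\psi^2/\delta$. On the other hand, any $x=(y,u)$ with $\|Dy+u-g\|\le\frac12$ satisfies
\[
\tfrac14\le\langle g,Dy+u\rangle^2\le(s_0\|y\|+\|u\|)^2\le4(s_0^2+\gamma^{-1})\,\cJ(x).
\]
Comparing these inequalities completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:rate} is homogeneous, so it also holds in discrete $L^2$ norms. It involves no Lagrange multiplier, which is useful because multipliers of state constraints need not stay bounded in $L^2$. Fix $\delta$ and $\gamma$, and let $\mathcal M=\|x^*\|^2+\|g\|^2+\cJ(x^*)$. Since $\cJ\ge0$, the objective excess and the squared residual are at most $\epsilon\mathcal M$ after $O(1/\epsilon)$ iterations on every grid, that is, after $O(\epsilon^{-1}N\log N)$ operations plus the setup. In contrast, the scaling $\psi=\min\{h_0^\alpha,h_1^{\beta_1},\dots,h_d^{\beta_d}\}$ of \cite{PPLG} can require at least $n_1^{2\beta_1}/K$ iterations merely to halve the residual of the averaged iterate.
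\end{remark}

\section{Conclusions}\label{sec:conclusions}

In this paper, we removed the boundedness assumption from the Schur complement theory of \cite{PPLG}. One block QR step in each space direction turns a sine transform approximation into one whose square is also accurate, and displacement structure keeps its cost at $O(N\log N)$. For the constant-coefficient FDE problem, the preconditioned spectrum lies in $[1/7,7]$ for all parameter values, which no circulant or sine transform preconditioner can achieve. Mesh-independent bounds also hold for variable coefficients and for the outer iteration.

Our results are theoretical and assume exact arithmetic; we have not analyzed rounding errors or measured running times. These questions, together with non-rectangular domains and non-symmetric spatial derivatives, are natural subjects for further work.

\begin{thebibliography}{99}\small

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

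\bibitem{BA} R.~R. Bitmead and B.~D.~O. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. \emph{Linear Algebra Appl.}, 34, 1980.

\bibitem{BP} D.~Braess and P.~Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. \emph{IMA J. Numer. Anal.}, 6, 1986.

\bibitem{BS} K.~Bredies and H.~Sun. A proximal point analysis of the preconditioned alternating direction method of multipliers. \emph{J. Optim. Theory Appl.}, 173, 2017.

\bibitem{CM} D.~Commenges and M.~Monsion. Fast inversion of triangular Toeplitz matrices. \emph{IEEE Trans. Automat. Control}, 29, 1984.

\bibitem{DPSS} S.~Dolgov, J.~W. Pearson, D.~V. Savostyanov, and M.~Stoll. Fast tensor product solvers for optimization problems with fractional differential equations as constraints. \emph{Appl. Math. Comput.}, 273, 2016.

\bibitem{FMP} V.~Faber, T.~A. Manteuffel, and S.~V. Parter. On the theory of equivalent operators and application to the numerical solution of uniformly elliptic partial differential equations. \emph{Adv. Appl. Math.}, 11, 1990.

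\bibitem{GS} C.~Garoni and S.~Serra-Capizzano. \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vols.~I and II. Springer, 2017 and 2018.

\bibitem{GKO} I.~Gohberg, T.~Kailath, and V.~Olshevsky. Fast Gaussian elimination with partial pivoting for matrices with displacement structure. \emph{Math. Comp.}, 64, 1995.

\bibitem{HY} B.~He and X.~Yuan. On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem{HLNS} X.~Huang, X.-L. Lin, M.~K. Ng, and H.-W. Sun. Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations. arXiv:2102.01371, 2021.

\bibitem{HQHL} Y.-Y. Huang, W.~Qu, S.~Y. Hon, and S.-L. Lei. An optimal preconditioner for high-order scheme arising from multi-dimensional Riesz space fractional diffusion equations with variable coefficients. arXiv:2507.23408, 2025.

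\bibitem{IS} A.~Ilyas and S.~Serra-Capizzano. Efficient Krylov solvers for inverse source problem in 2D space-time fractional diffusion equation. arXiv:2606.25520, 2026.

\bibitem{KS} M.~F. Khan and S.~Serra-Capizzano. Block preconditioning for all-at-once variable-coefficient fractional evolution equations via the GLT analysis. arXiv:2608.25796, 2026.

\bibitem{LDH} X.-L. Lin, J.~Dong, and S.~Hon. A single-sided all-at-once preconditioning for linear system from a non-local evolutionary equation with weakly singular kernels. arXiv:2404.13974, 2024.

\bibitem{LNZ} X.-L. Lin, M.~K. Ng, and Y.~Zhi. A parallel-in-time two-sided preconditioning for all-at-once system from a non-local evolutionary equation with weakly singular kernel. arXiv:2102.00363, 2021.

\bibitem{MMR} S.~Massei, M.~Mazza, and L.~Robol. Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices. arXiv:1804.05522, 2018.

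\bibitem{MR} S.~Massei and L.~Robol. A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients. arXiv:2301.06781, 2023.

\bibitem{MN} R.~Musina and A.~I. Nazarov. On fractional Laplacians. \emph{Comm. Partial Differential Equations}, 39, 2014.

\bibitem{NSV} D.~Noutsos, S.~Serra-Capizzano, and P.~Vassalos. Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate. \emph{Theoret. Comput. Sci.}, 315, 2004.

\bibitem{Pan} V.~Y. Pan. \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}. Birkh\"auser, 2001.

\bibitem{PW} J.~W. Pearson and A.~J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. \emph{Numer. Linear Algebra Appl.}, 19, 2012.

\bibitem{PPLG} S.~Pougkakiotis, J.~W. Pearson, S.~Leveque, and J.~Gondzio. Fast solution methods for convex quadratic optimization of fractional differential equations. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020. Numbering follows Technical Report ERGO 19--014, arXiv:1907.13428.

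\bibitem{RS} X.~Ros-Oton and J.~Serra. The Dirichlet problem for the fractional Laplacian: regularity up to the boundary. \emph{J. Math. Pures Appl.}, 101, 2014.

\bibitem{ST} S.~Serra-Capizzano and E.~Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.

\bibitem{Stewart} G.~W. Stewart. The QLP approximation to the singular value decomposition. \emph{SIAM J. Sci. Comput.}, 20, 1999.

\bibitem{ZGL} Y.-L. Zhao, X.-M. Gu, and H.~Li. On the bilateral preconditioning for an L2-type all-at-once system arising from time-space fractional Bloch--Torrey equations. arXiv:2109.06510, 2021.

\end{thebibliography}
\end{document}
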